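# Ambiguous ATR⁺⁺: Narrow Causal Models Need One Attention Layer per Hop to Count Bindings in Children-First Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

The ATR⁺⁺ benchmark asks for the type of the $k$-th ancestor of a marked node. Its reference Transformer has $k+1$ layers, although pointer doubling suggests that about $\log k$ should suffice. We remove the marker. The query names a type, and the answer aggregates exactly over all its occurrences, as a count, a parity or a plurality.

For $n$-node forests listed children first, we prove unconditionally that a causal model with $L\le k$ attention layers can answer only if
$$n<5\,(128sL)^L\,(P+2k+m).$$
Here $s$ is, up to a logarithmic factor, the number of bits that an attention layer returns to a token. The parameter $P$ counts query, pause and chain-of-thought tokens, and $m$ is the total state of any recurrent layers placed before the last attention layer. Softmax is exact and all tokenwise maps are arbitrary.

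For two types, $k+1$ layers with $s=O(\log n)$ suffice. If parents are listed first, $\lceil\log_2(k+1)\rceil+1$ layers with $s=O(k\log n)$ suffice. Thus, for fixed $k$ and $s=n^{o(1)}$, replacing one attention layer takes $n^{1-o(1)}$ reasoning tokens or bits of recurrent state. We also identify $k$ interchange interventions, each of which reduces every narrow model of depth $k+1$ to chance on a hard distribution.

## 1 Introduction

A multi-hop question has two different sizes: the number of bindings to be followed, and the number of layers needed to follow them. Lemma and Detective [1] introduced ATR⁺⁺ to study this relation on trees. They retrieve the $k$-th ancestor of a marked node with $k+1$ attention layers and predict a sharp transition near depth $k$. Their lower bounds concern only streaming and local models.

There is good reason to doubt the prediction. Sanford, Hsu and Telgarsky [2] solve $k$-hop induction with $\lfloor\log_2k\rfloor+2$ layers by pointer doubling. Unconditional lower bounds for several layers of global attention are also scarce. The bound of Chen, Peng and Wu [3] applies to a specially designed composition task at width below $n^{2^{-4L}}$, and a short chain of thought solves that task.

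We show that the prediction holds when the query is left ambiguous. Instead of marking one occurrence, we ask how many occurrences of type $a$ have a $k$-th ancestor of type $b$, or which type is most common among these ancestors. Suppose children are listed before their parents. Our main result, Theorem 7, says that a model with $L\le k$ attention layers must satisfy
$$n<5\,(128sL)^L\,(P+2k+m). \tag{1}$$
The bandwidth $s$, suffix length $P$ and recurrent state $m$ are defined in Section 3. When (1) fails, even the parity of the count cannot be predicted with accuracy above $\frac12+n^{-12}$.

The proof uses a random forest whose levels shrink geometrically. Everything that the later tokens learn is a combination, of modest total weight, of products $\alpha\beta$. The factor $\beta$ depends on the states of the top level one layer earlier, and $\alpha$ depends only on the lower levels. Cauchy–Schwarz removes $\alpha$ and replaces the later tokens by two copies of the top level. These copies form a new observer, with one level and one layer fewer. Only two copies are ever present, so each step costs only a factor $O(sL)$ in length.

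For two types and children-first documents, we obtain three consequences.

1. **The depth law.** With $P=1$ and $m=0$, depth $k$ requires bandwidth $\Omega(n^{1/k}/k)$, whereas depth $k+1$ needs only $O(\log n)$. The exponent is optimal up to a constant factor. For $(k\log n)^2\le s\le2^{\sqrt{\log n}}$, the optimal depth is $\Theta(\min\{k,\log n/\log s\})$.
2. **No cheap substitute for a layer.** For fixed $k$ and $s=n^{o(1)}$, a model with at most $k$ attention layers needs $P+m\ge n^{1-o(1)}$.
3. **A mechanistic certificate.** In every sufficiently narrow, accurate model of depth $k+1$, level $j$ of the hard forest must read level $j-1$ at layer $j$.

These results concern exact aggregate queries. They do not determine the depth of the marked query.

## 2 Related Work

**Tree-structured retrieval.** Associative Treecall [4] makes the rightmost symbol of a production the parent, so children precede their parents. It resolves an ambiguous query to the rightmost mention. ATR⁺⁺ [1] resolves it with a marker and adds multiple hops. We keep its record format and aggregate over the mentions.

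**Depth and pointer doubling.** The doubling steps in Section 5 follow [2], whose logarithmic lower bound is conditional on a conjecture about parallel computation. Yao et al. [5] prove a lower bound proportional to $k$ divided by the width, assuming that attention patterns do not depend on the queried entity. We place no restriction on attention patterns.

**Unconditional bounds for decoders and hybrids.** The closest work is [3]. It introduced the use of blocks of decreasing size under a causal mask, which we adopt. Its worst-case bound reaches depth about $\log\log n$. Ye et al. [6] extend that method to hybrids with $2^{3L^2}$ linear layers per attention layer, again with lengths doubly exponential in $L$. Our bound has the form $n^{\Theta(1/L)}$, reaches depth $\Omega(\log n/\log\log n)$, and holds on average for the parity query.

**Chain-of-thought lower bounds.** Such bounds are known for hard attention [7] and for a bandwidth-limited abstraction of attention [8]. Ours applies to multi-layer softmax attention with arbitrary tokenwise maps.

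**Communication complexity and interventions.** Iterated Cauchy–Schwarz is the method of Babai, Nisan and Szegedy [9]. Lemma 4 is a form of the classical fact that comparisons are cheap to communicate [10]. Our interventions are edge-level versions of interchange interventions [11] and attention knockout [12].

## 3 Ambiguous ATR⁺⁺ Task Family

Logarithms are to base 2.

**Instance format.** A document is a forest on $n\ge2$ nodes. Each node has a distinct key in $[n]$ and a type in $\Sigma$, where $2\le M=|\Sigma|\le n$. It occupies one position, which holds its key, its parent's key (or NULL) and its type. The document is *children-first* if every node precedes its parent, and *parents-first* if every node follows its parent.

The input consists of a start token, the document, and a suffix of $P\ge1$ positions. The suffix contains the query, any pause tokens, and any tokens generated by the model. The answer is read at its last position.

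**Ambiguous queries.** Fix $k\ge1$. Let $\#(a,b)$ be the number of nodes of type $a$ whose $k$-th ancestor exists and has type $b$.

- A *count query* $(a,b)$ asks for $\#(a,b)$.
- A *parity query* $(a,b)$ asks for $\#(a,b)\bmod2$.
- A *plurality query* $a$ asks for a type $b$ maximizing $\#(a,b)$.

If $a$ occurs once and that occurrence has a $k$-th ancestor, the plurality query is the original ancestor query.

**Attention layers.** Each position holds a state of unrestricted size and precision. At position $i$, a head computes
$$\frac{\sum_{i'\le i}e^{\sigma_{ii'}}\,v_{ii'}}{\sum_{i'\le i}e^{\sigma_{ii'}}}$$
exactly. The real score $\sigma_{ii'}$ and the real vector $v_{ii'}$ are arbitrary functions of the states at $i$ and $i'$.

The heads of a layer have $D\ge1$ output coordinates in total. Each coordinate is rounded by a map with at most $2^p$ values whose level sets are intervals. The new state is an arbitrary function of the old state and the rounded outputs. All maps may depend on $n$, $k$, the layer and the positions.

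The model has *bandwidth* $s\in\mathbb N$ if $D(p+4\lceil\log n\rceil)\le s$ in every layer. For a Transformer with $H$ heads of dimension $d$, we have $D=Hd$.

**Recurrent layers.** A recurrent layer passes a bit string from left to right. At each position it updates the string and the position's state arbitrarily. A model may contain any number of such layers, and $m$ is the sum of their string lengths. This covers finite-precision state-space, linear-attention and sliding-window layers.

We write $L$ for the number of attention layers and require every recurrent layer to precede the last of them. Any other model is covered by appending one idle attention layer. Models may be randomized.

**The hard distribution.** Given integers $1\le h\le k$, $K\ge1$ and $W\ge2$, take levels $V_0,\dots,V_h$ of sizes
$$n_j=KW^{h-j}\quad(1\le j\le h),\qquad n_0=n_1 .$$
These contain at most $3n_1$ nodes. Put $V_{h+1}=\{0,1\}$, and choose independent uniformly random maps $f_j:V_j\to V_{j+1}$ for $0\le j\le h$.

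For $j<h$, the map $f_j$ gives the parents of $V_j$. If $h=k$, the nodes of $V_h$ are roots and $f_h$ gives their types. If $h<k$, add two paths of $k-h$ nodes each, whose top nodes have types 0 and 1. Attach each $w\in V_h$ below the path with top type $f_h(w)$. All remaining nodes have type 1.

List $V_0,\dots,V_h$ in this order, followed by the paths, each from the bottom up. Pad the front with isolated nodes to reach length $n$, and use positions as keys. Call this distribution $\mathcal D(h,K,W)$. The fixed positions before $V_0$ form the *preamble*. The at most $P+2k$ positions after $V_h$ form the *tail*.

Only nodes of $V_0$ have a $k$-th ancestor, so $\#(1,1)$ equals
$$A=|\{v\in V_0: f_h\circ\dots\circ f_0(v)=1\}|.$$

## 4 Mechanistic Evaluation Protocol

**Links and interchange interventions.** For $1\le j\le h$, *link $j$* is the attention paid by positions in $V_j$ to positions in $V_{j-1}$. We *close* link $j$ at attention layer $\ell$ in either of two ways:

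- mask these terms; or
- compute them from cached states of $V_{j-1}$, taken from an unmodified run on an independent document from the same distribution.

The second operation is an interchange intervention. In both cases, the terms no longer depend on the current states of $V_{j-1}$. Attention between all other pairs of positions is left intact.

**Staircases.** A *staircase* is a sequence of attention layers $\ell_1<\dots<\ell_h<L$ such that link $j$ is open at layer $\ell_j$. The last layer is excluded because the tail must still read the result. Section 6 shows that a narrow model without a staircase is at chance.

## 5 Upper-Bound Constructions: Climbing and Doubling

In this section $P\le n$ and there are no recurrent layers. We use dot-product softmax heads and, as in [2, 3], arbitrary tokenwise maps. The following primitive is standard.

**Lemma 1 (keyed sums).** Suppose each position $i'$ offers an integer key $b_{i'}$ and a vector $c_{i'}\in\mathbb N^d$, and each position $i$ requests an integer key $a_i$. Suppose all these numbers are at most $n^{O(1)}$. One head with $d+1$ outputs and $p=O(\log n)$ lets $i$ compute $\sum_{i'\le i,\;b_{i'}=a_i}c_{i'}$.

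*Proof.* Use the score $-\lambda(a_i-b_{i'})^2$, a dot product in dimension three, and the value $(c_{i'},0)$. Give the start token score 0 and value $(0,1)$. If there are $q$ matches with sum $c$, the output is within $n^{O(1)}e^{-\lambda}$ of $(c,1)/(q+1)$. Suitable $\lambda,p=O(\log n)$ determine $q$ and $c$ exactly. ∎

**Theorem 2.** The whole table $\#(\cdot,\cdot)$ can be computed at the last position in each of the following ways.

(a) On children-first documents, with $k+1$ layers and bandwidth $O(M^2\log n)$.

(b) On parents-first documents, with $\lceil\log(k+1)\rceil+1$ layers and bandwidth $O((k+M^2)\log n)$.

(c) On children-first documents, for any integer $R\ge2$, with
$$\lceil\log_R(1+n/P)\rceil+\lceil\log(k+1)\rceil+1$$
layers and bandwidth $O(R^2(kM+M^2)\log n)$.

**One hop per layer: proof of (a).** Let $c_\ell(w)\in\mathbb N^\Sigma$ count, by type, the descendants of $w$ at distance exactly $\ell$. The vector $c_0(w)$ is known from the record of $w$. The vector $c_\ell(w)$ is the sum of $c_{\ell-1}$ over the children of $w$, which is one keyed sum. After $k$ layers, each node $w$ offers the table having $c_k(w)$ in the column of its own type and zeros elsewhere. The last layer adds these tables. ∎

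**Doubling: proof of (b).** Each node keeps a list of the records on its upward path, initially only its own. In each layer it requests the parent of the last node in its list and appends that parent's list, truncating to $k+1$ entries. After $\lceil\log(k+1)\rceil$ layers, it knows whether its $k$-th ancestor exists and what type it has. One further sum gives the table. ∎

**Doubling in reversed bands: proof of (c).** Number the positions from the end, starting at 1. Let $B_0$ be the suffix. For $1\le g\le r=\lceil\log_R(1+n/P)\rceil$, let $B_g$ consist of the document positions numbered in $(PR^{g-1},PR^g]$. Then $|B_g|\le R|B_{g-1}|$.

In the first layer, copy the records of $B_g$ into $B_{g-1}$ in reverse order, with at most $R$ copies per position. From now on each position acts for its copies. Using $R^2$ heads, one per pair of requesting and offering slots, implements a keyed sum among the copies.

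The copies of each band are now parents-first. As in (b), $\lceil\log(k+1)\rceil$ layers give each copy $u$ the part of its upward path inside its band, truncated to $k+1$ entries. Let $\lambda(u)$ be the length of this list. If $\lambda(u)\le k$ and the last entry has a parent, call that parent $\operatorname{exit}(u)$. It lies in a later band.

For $0\le i\le k$, let $I_w(i)\in\mathbb N^\Sigma$ count, by type, the nodes whose upward path first meets the band of $w$ at $w$, after exactly $i$ steps. The vector $I_w(0)$ indicates the type of $w$. Classifying paths by where they entered their previous band gives
$$I_w(i)=\sum_{u:\ \operatorname{exit}(u)=w,\ \lambda(u)\le i}I_u\bigl(i-\lambda(u)\bigr)\qquad(i\ge1).$$
The sum is empty for $w\in B_r$. In general, the copies on the right belong to earlier bands and precede the copy of $w$. Hence $r-1$ keyed sums compute all the $I_w$, one band at a time.

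Finally,
$$\#(a,b)=\sum_u\ \sum_{0\le i<\lambda(u)}I_u(k-i)_a\,\mathbf 1[\operatorname{anc}_i(u)\text{ has type }b].$$
Each copy knows its own term, and the last layer adds the terms. ∎

## 6 Lower Bounds for Causal Attention and Hybrid Models

**Theorem 3 (staircase theorem).** Consider a model with $L$ attention layers, bandwidth $s$, recurrent state $m$ and suffix length $P$. Let
$$1\le h\le\min\{k,L\},\qquad W=128sL,\qquad K\ge W(P+2k+m),\qquad n\ge5KW^{h-1}.$$
Run the model on $\mathcal D(h,K,W)$ with a fixed query, and with any set of links closed. If there is no staircase, then every output $o\in[-1,1]$ satisfies
$$\bigl|\mathbb E[o\,(-1)^A]\bigr|\le2^{-K/128}.$$
The same holds with any other fixed preamble.

It suffices to prove this after fixing the model's random seed and the source runs of all interventions.

**Clamping the recurrent layers.** Let $\gamma$ specify the string of every recurrent layer at each of the $h+1$ boundaries following $V_0,\dots,V_h$. There are $2^{(h+1)m}$ choices.

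In the *clamped model* for $\gamma$, each of $V_1,\dots,V_h$ and the tail starts its recurrences from the specified strings. Let $o_\gamma$ be its output. Let $C_\gamma$ indicate that the strings actually leaving $V_0,\dots,V_h$ in this model agree with $\gamma$.

Induction from left to right shows that $C_\gamma=1$ for exactly one $\gamma$, and that this clamped run is the true run. Therefore
$$o=\sum_\gamma C_\gamma\,o_\gamma. \tag{2}$$
The next three lemmas concern one clamped model. In it, information passes between levels only through attention.

**Split functions.** Write $f_{<j}=(f_0,\dots,f_{j-1})$. For $1\le j\le h$ and $0\le\ell<L$, let $S_j^\ell$ consist of $f_j$ and all states computed in $V_j$ before attention layer $\ell+1$. By causality, it is a function of $f_0,\dots,f_j$.

A function is *$(j,\ell)$-split* if it has the form
$$\alpha(f_{<j})\,\beta(S_j^\ell),\qquad|\alpha|,|\beta|\le1.$$
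The *weight* $\|\varphi\|_{j,\ell}$ is the least value of $\sum|c_i|$ over representations $\varphi=\sum c_i\varphi_i$ with each $\varphi_i$ split. Weight is subadditive. It is also submultiplicative, since a product of split functions is split.

**Lemma 4 (comparisons).** For real functions $a(f_{<j})$ and $b(S_j^\ell)$, the indicators of $a+b>0$ and of $a+b\ge0$ have weight at most $n^2$.

*Proof.* The function $a$ takes at most $n^n$ values. Let $x$ be the rank of its value in increasing order, starting at 1. Let $y$ be the number of its possible values for which the inequality fails, given $b$. The inequality holds exactly when $x>y$. Here $x$ depends only on $f_{<j}$, and $y$ only on $S_j^\ell$.

Write both integers with $n^2$ bits, most significant first. Then
$$\mathbf 1[x>y]=\sum_{i=1}^{n^2}x_i(1-y_i)\ \mathbb E_{z\in\{0,1\}^{i-1}}\Bigl[(-1)^{\langle z,x_{<i}\rangle}(-1)^{\langle z,y_{<i}\rangle}\Bigr],$$
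because the expectation indicates that $x_{<i}=y_{<i}$. Each summand is an average of split functions. ∎

**Lemma 5 (what the next block sees).** Let $1\le j\le h$. Let $U$ be $V_{j+1}$ with $f_{j+1}$ fixed if $j<h$, and the tail if $j=h$. Let $\varphi\in[-1,1]$ be a function of the states that $U$ computes using its first $\lambda$ attention layers. Suppose that, among these layers, $U$ reads the current states of $V_j$ only at layers at most $\ell+1$. Then
$$\|\varphi\|_{j,\ell}\le2^{s\lambda|U|}.$$

*Proof.* A *transcript* lists a rounded output for every position of $U$, every attention layer up to $\lambda$, and every coordinate. It determines the relevant states in $U$, any generated tokens, and $\varphi$.

Fix a transcript and evaluate each head using the states of $U$ that it determines. Call the transcript *consistent* if every resulting coordinate rounds to its listed value. Induction over positions, and over layers within a position, shows that exactly one transcript is consistent.

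For one coordinate, consistency says that a softmax average lies in an interval. This is a conjunction of at most two comparisons of
$$\sum_{i'}e^{\sigma_{ii'}}(v_{ii'}-\theta)$$
with zero, where $\theta$ is an endpoint of the interval.

The terms from positions before $V_j$ depend only on $f_{<j}$. The terms from $V_j$ depend only on $S_j^\ell$, and at a closed link they are constant or absent. The terms from $U$ are constant, since the transcript is fixed. By Lemma 4, the condition has weight at most $n^4$.

There are at most $D\lambda|U|$ coordinates, each with at most $2^p$ listed values. Multiply the conditions for each transcript and sum over transcripts. The total weight is at most $(2^pn^4)^{D\lambda|U|}\le2^{s\lambda|U|}$. ∎

**Characters and arrival times.** For $t:V_j\to\mathbb F_2$ with $1\le j\le h+1$, define
$$\chi_j^t(f_{<j})=(-1)^{\sum_{v\in V_0}t(f_{j-1}\circ\dots\circ f_0(v))}.$$
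These functions satisfy
$$\chi_{j+1}^t=\chi_j^{t\circ f_j},\qquad\chi_j^t\,\chi_j^{t'}=\chi_j^{t+t'}. \tag{3}$$
Call $t$ *balanced* if the fraction of its values equal to 1 lies in $[\frac14,\frac34]$. The identity map on $V_{h+1}$ is balanced, and $\chi_{h+1}^{\mathrm{id}}=(-1)^A$.

Put $\tau_0=0$. Let $\tau_j$ be the first attention layer after $\tau_{j-1}$ at which link $j$ is open, or $\infty$ if there is none. The absence of a staircase means that $\tau_h\ge L$.

**Lemma 6 (one level per layer).** Let $1\le j\le h$ and $0\le\ell<\min\{\tau_j,L\}$. For every balanced $t:V_{j+1}\to\mathbb F_2$ and every function $\varphi$ of $f_0,\dots,f_j$,
$$\bigl|\mathbb E[\varphi\,\chi_{j+1}^t]\bigr|\le2^{-n_j/64}\,\|\varphi\|_{j,\ell}.$$

*Proof.* We use induction on $j$. It suffices to treat a split function $\varphi=\alpha\beta$.

For a fixed value $f$ of $f_j$, let $\beta_f$ be $\beta(S_j^\ell)$ viewed as a function of $f_{<j}$. Cauchy–Schwarz and (3) give
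$$\bigl|\mathbb E[\varphi\chi_{j+1}^t]\bigr|^2
\le\mathbb E_{f_{<j}}\Bigl(\mathbb E_f\,\beta_f\,\chi_j^{t\circ f}\Bigr)^2
=\mathbb E_{f,f'}\ \mathbb E_{f_{<j}}\bigl[\beta_f\,\beta_{f'}\,\chi_j^{t'}\bigr], \tag{4}$$
where $f,f'$ are independent and $t'=t\circ f+t\circ f'$.

If $t$ has density $q$, the $n_j$ values of $t'$ are independent bits of mean $2q(1-q)\in[\frac38,\frac12]$. By Hoeffding's inequality, $t'$ is unbalanced with probability at most $2e^{-n_j/32}$.

Fix $f,f'$ for which $t'$ is balanced. We claim that the inner expectation in (4) has absolute value at most $2^{-n_j}$.

*Case $j=1$.* Since $\ell<\tau_1$, link 1 is closed in the first $\ell$ layers. Thus $\beta_f$ and $\beta_{f'}$ do not depend on $f_0$. If $t'$ has density $q'$, then
$$|\mathbb E\chi_1^{t'}|=|1-2q'|^{n_0}\le2^{-n_0}=2^{-n_1}.$$

*Case $j\ge2$.* Put $\ell'=\min\{\tau_{j-1},L\}-1$. Link $j$ is closed strictly between $\tau_{j-1}$ and $\tau_j$, and $\ell<\tau_j$. Hence, within its first $\ell$ layers, $V_j$ reads $V_{j-1}$ only at layers at most $\ell'+1$. Lemma 5, applied to both copies, gives
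$$\|\beta_f\beta_{f'}\|_{j-1,\ell'}\le2^{2s(L-1)n_j}.$$
The induction hypothesis applies to $(j-1,\ell')$ and $t'$. Since $n_{j-1}=128sLn_j$, it bounds the inner expectation by
$$2^{2s(L-1)n_j-2sLn_j}\le2^{-n_j}.$$

This proves the claim. Consequently (4) is at most
$$2e^{-n_j/32}+2^{-n_j}\le3e^{-n_j/32}\le2^{-n_j/32},$$
where the last step uses $n_j\ge K\ge384$. Take square roots. ∎

**Proof of Theorem 3.** Fix $\gamma$. Lemma 5, applied to the tail, gives $\|o_\gamma\|_{h,L-1}\le2^{sL(P+2k)}$.

The indicator $C_\gamma$ is $(h,L-1)$-split. Indeed, the checks on $V_0,\dots,V_{h-1}$ depend only on $f_{<h}$. The check on $V_h$ depends only on $S_h^{L-1}$, because all recurrent layers precede attention layer $L$.

Since $L-1<\tau_h$, Lemma 6 applies with $j=h$ and $t=\mathrm{id}$. Summing (2) over $\gamma$ gives
$$\bigl|\mathbb E[o(-1)^A]\bigr|\le2^{(h+1)m+sL(P+2k)-K/64}.$$
Now $h+1\le2L\le sL$, so the positive terms in the exponent total at most $sL(P+2k+m)\le K/128$. The argument used nothing about the preamble except that it is fixed. ∎

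**The resource tradeoff.** With $h=L$, no staircase exists even when every link is open.

**Theorem 7.** Suppose $1\le L\le k$ and
$$n\ge5\,(128sL)^L\,(P+2k+m).$$
Then every model with these parameters fails on children-first documents with two types, in the following senses.

(a) On the distribution $\mathcal D(L,K,W)$, with $W=128sL$ and $K=\lfloor n/(5W^{L-1})\rfloor$, it answers the parity query $(1,1)$ with probability at most $\frac12+2^{-K/128}\le\frac12+n^{-12}$. The same bound holds for the count query.

(b) On some document it answers the plurality query $1$ incorrectly with probability greater than $1/n$. In particular, a deterministic model errs.

*Proof.* We have $K\ge W(P+2k+m)$, so Theorem 3 applies. Also $K/128\ge3s\ge12\log n$. This proves (a).

For (b), fix $\theta\in\{1,\dots,n_0\}$. In the preamble, place $n_0+1$ leaves of type 1, followed by two paths of $k$ nodes with top types 0 and 1. Attach $\theta$ of the leaves below the first path and the rest below the second. The document fits, since $4n_1+4k+1\le5n_1\le n$.

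In this document,
$$\#(1,1)-\#(1,0)=2(A-\theta)+1.$$
The plurality is therefore 1 exactly when $A\ge\theta$. Let $o_\theta^*$ be $1$ in that case and $-1$ otherwise. Telescoping gives
$$(-1)^A=\mathbf 1[n_0\text{ even}]+\sum_{\theta=1}^{n_0}(-1)^\theta o_\theta^*.$$

Multiply by $(-1)^A$ and take expectations. Suppose the model always errs with probability at most $1/n$. Replacing each $o_\theta^*$ by the model's output then changes the right side by at most $2n_0/n\le2/5$. By Theorem 3, each resulting term, including the constant term, has absolute value at most $n^{-12}$. Thus $1\le2/5+(n_0+1)n^{-12}$, a contradiction. ∎

**Corollary 8 (depth, width and reasoning tokens).** Consider models that answer every query of one of the three kinds, on children-first documents with $M=2$.

(a) Let $P=1$ and $m=0$. Depth $k+1$ is achievable with bandwidth $O(\log n)$, whereas depth $k$ requires $s>n^{1/k}/(1920k)$. For $k\ge5$, bandwidth $k\,n^{O(1/k)}\log n$ suffices at depth $k$.

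(b) Let $P=1$, $m=0$ and $(k\log n)^2\le s\le2^{\sqrt{\log n}}$, with $n$ sufficiently large. The least depth is $\Theta(\min\{k,\log n/\log s\})$.

(c) For fixed $k$ and $s=n^{o(1)}$, every model with $L\le k$ has $P+m\ge n^{1-o(1)}$.

*Proof.* For (a), use Theorem 2(a), then Theorem 7 with $5(1+2k)\le15^k$. For the last assertion, apply Theorem 2(c) with $R=\lceil(n+1)^{1/r}\rceil$ and $r=k-\lceil\log(k+1)\rceil-1$.

For (b), if $L\le k$, Theorem 7 gives $n<15k(128s^2)^L$. Hence $L=\Omega(\log n/\log s)$. For the upper bound, use the better of Theorem 2(a) and Theorem 2(c) with $R=\Theta(s^{1/4})$, noting that $\log k\le\log s\le\log n/\log s$.

Part (c) is a rearrangement of (1). ∎

**Corollary 9 (mechanistic certificate).** Let $h=k$ and $L=k+1$, with $W,K,n$ as in Theorem 3. For every model and every $j\in\{1,\dots,k\}$, closing link $j$ at layer $j$ alone reduces parity accuracy on $\mathcal D(k,K,W)$ to at most $\frac12+n^{-12}$. In contrast, the model of Theorem 2(a) remains correct when every link $j$ is closed at every layer other than $j$.

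*Proof.* The only possible staircase is $\ell_j=j$, so the first claim follows from Theorem 3.

For the second, the construction computes $c_j$ on $V_j$ from $c_{j-1}$ on $V_{j-1}$ through an open link. For $\ell>j$, the vector $c_\ell$ vanishes on $V_j$, with or without the interventions. The last layer reads only $c_k$, so its sum is unchanged. ∎

## 7 Discussion

Theorems 2 and 7 locate the cost of a hop in the interaction between the causal mask and the shrinking levels. A child cannot see its parent, and the later tokens are too few to repeat the work of the earlier ones. Reversing the document removes this obstacle and lowers the depth from $k+1$ to $\lceil\log(k+1)\rceil+1$.

Pause tokens help by supplying room for such a reversal. By Theorem 2(c), one more layer can replace a factor $R$ in their number. By Theorem 7, as long as $L\le k$, no use of generated tokens or recurrent state can beat a rate of $128sL$ per layer.

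The result has three limitations.

- **The query aggregates exactly.** For a marked node, one layer and $k+1$ generated tokens suffice, using one lookup per token. Inequality (1) is therefore false for that query. We have not determined its depth without generated tokens in this model.
- **The hard documents have crossing edges.** Like the random-function instances in the streaming bound of [1], they use its record format but are not yields of a fixed context-free grammar.
- **The constants are large.** The theorems are asymptotic, and we report no experiments on where trained models show the transition.

## 8 Conclusion

For ambiguous queries on children-first forests, the transition at one layer per hop predicted for ATR⁺⁺ is a theorem about all sufficiently narrow causal models. It persists under arbitrary tokenwise computation, exact softmax, nearly linear recurrent state and nearly linear chains of thought. At minimal depth, the same argument identifies $k$ attention links on which every accurate narrow model depends.
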